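# Kantorovich distance and spanning trees: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montrucchio and Pistone showed that the Kantorovich distance on a connected weighted graph equals the least of the Kantorovich distances on its spanning trees. The existing proofs convert a transport plan into a flow on the edges and then cancel the cycles of that flow. We give a proof that needs neither step. After an arbitrarily small change of the weights, the edges on which a 1-Lipschitz function has slope one cannot close a cycle, and an optimal tree is read off from them. The argument starts from the definitions. Kantorovich duality and the closed form for trees are not assumed, and both follow from the same lines.

## 1 Introduction

Two probability functions on a network can be compared through the least work needed to move one onto the other. In general this work is the value of a Linear Programming (LP) problem, while on a tree it is an explicit sum. It is therefore useful to know that every graph can be reduced to its spanning trees.

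Let $(X,d)$ be a finite metric space. A *coupling* of two probability functions $\mu,\nu$ on $X$ is a non-negative function $\gamma$ on $X\times X$ with row sums $\mu$ and column sums $\nu$.

**Definition 1.** The *Kantorovich distance* (K-distance) $d(\mu,\nu)$ is the minimum of $\sum_{x,y}\gamma(x,y)\,d(x,y)$ over all couplings $\gamma$ of $\mu$ and $\nu$.

Suppose that the ground distance is the shortest-path distance $d_G$ of a weighted graph $G$, and let $\operatorname{ST}(G)$ be the set of spanning trees of $G$. The main theorem of Montrucchio and Pistone (2019, §5.1) says that

$$d_G(\mu,\nu)=\min_{T\in\operatorname{ST}(G)}d_T(\mu,\nu).\tag{1}$$

They state it in an equivalent form, for the Arens-Eells norm. We prove both forms, for arbitrary positive weights.

### 1.1 Content of the paper

Sections 2 and 3 fix the notation and record a lower and an upper bound for the norm, both immediate from its definition. Section 4.1 shows that the two bounds meet, which proves the theorem. The translation to couplings and an example follow.

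The earlier proofs known to us work with flows. Montrucchio and Pistone (2019, Th. 3) reroute the mass along shortest paths and select an optimal solution of minimal support. They then exclude cycles by pushing mass around them and minimizing a piecewise linear function. The short proof of Skandalis and Valette (2026, §3) follows the same plan, which is the classical route to spanning tree solutions of network problems; see Ahuja, Magnanti and Orlin (1993, Ch. 11). Algorithms based on (1) are studied by Chung and Robertson (2026) and by Bigot and Fredes (2026). The latter authors compute an optimal Lipschitz function from an optimal tree, whereas we go in the opposite direction.

Our ingredients have precedents. Removing degeneracy by a perturbation is an old LP device (Charnes 1952), and Skandalis and Valette (2026, Remark 3.5) use generic weights for this very theorem, within the flow argument. The link between generic metrics and forests of tight pairs appears in Gordon and Petrov (2017). Shifting a function on one side of a cut is the basic move of dual network algorithms; see Hassin (1983). Our contribution is to observe that these devices together prove the theorem directly, with no optimal flow and no duality theorem.

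### 1.2 Distances and graphs

Throughout, $G=(X,\mathcal E)$ is a finite, simple, connected graph, and each edge $xy$ has a weight $w(x,y)=w(y,x)>0$. The distance $d_G(x,y)$ is the least total weight of a path from $x$ to $y$. A spanning tree $T$ inherits the weights, so that $d_G\le d_T$.

Every set of edges without cycles lies in a spanning tree: add edges joining different components until a single component is left.

We fix a root $x_0\in X$. Given a spanning tree and a vertex $x\ne x_0$, we write $x^+$ for the parent of $x$, and $S_x$ for the set formed by $x$ and its descendants. The only edge of the tree with exactly one end in $S_x$ is $xx^+$.

We call $w$ *generic* if $\sum_{e\in C}\pm w(e)\neq0$ for every cycle $C$ and every choice of signs. This excludes only finitely many hyperplanes of $\mathbb R^{\mathcal E}$. Hence every $w$ is a limit of generic positive weights $w'\le w$.

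## 2 Arens-Eells norm and Lipschitz functions

Let $M_0(X)$ be the space of real functions on $X$ with zero sum. We write $\delta_x$ for the indicator of the point $x$, and $\langle\xi,u\rangle=\sum_x\xi(x)u(x)$.

**Definition 2** (Arens and Eells 1956)**.** A *representation* of $\xi\in M_0(X)$ is a real function $a$ on $X\times X$ such that $\xi=\sum_{x,y}a(x,y)(\delta_x-\delta_y)$. Its *cost* is $\sum_{x,y}|a(x,y)|\,d_G(x,y)$. The *Arens-Eells norm* $\|\xi\|_G$ is the infimum of the costs of all representations.

Consider the set

$$L(w)=\{u\colon X\to\mathbb R \mid u(x_0)=0,\ \ |u(x)-u(y)|\le w(x,y)\text{ for all }xy\in\mathcal E\}.$$

Summing along a shortest path gives $|u(x)-u(y)|\le d_G(x,y)$ for all $x,y\in X$. As $d_G\le w$ on the edges, $L(w)$ is exactly the compact set of 1-Lipschitz functions that vanish at the root. Pairing such a function with any representation of $\xi$ gives the lower bound

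$$\langle\xi,u\rangle\le\|\xi\|_G,\qquad u\in L(w).\tag{2}$$

## 3 Trees

Fix $\xi\in M_0(X)$. For a spanning tree $T$, put

$$\Xi(x)=\sum_{y\in S_x}\xi(y),\qquad c_T(w)=\sum_{x\ne x_0}|\Xi(x)|\,w(x,x^+).$$

Write $\xi=\sum_y\xi(y)(\delta_y-\delta_{x_0})$ and telescope each difference along the path of $T$ from $y$ to the root. This path contains the edge $xx^+$ exactly when $y\in S_x$, so

$$\xi=\sum_{x\ne x_0}\Xi(x)(\delta_x-\delta_{x^+}).\tag{3}$$

In $T$, this representation costs $c_T(w)$. Together with (2) and $d_G\le d_T$, we obtain

$$\langle\xi,u\rangle\le\|\xi\|_G\le\|\xi\|_T\le c_T(w)\tag{4}$$

for every $u\in L(w)$ and every $T\in\operatorname{ST}(G)$.

## 4 General graphs

### 4.1 Spanning trees

**Theorem 1.** *For every connected weighted graph $G$ and every $\xi\in M_0(X)$,*

$$\max_{u\in L(w)}\langle\xi,u\rangle=\|\xi\|_G=\min_{T\in\operatorname{ST}(G)}\|\xi\|_T=\min_{T\in\operatorname{ST}(G)}c_T(w).$$

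*Proof.* By (4), it suffices to show that $\min_T c_T(w)\le\max_{u\in L(w)}\langle\xi,u\rangle$. The left side is continuous in $w$ and the right side is non-decreasing in $w$. Approximating from below, we may assume that $w$ is generic.

Let $u$ attain the maximum, and call an edge $xy$ *tight* if $|u(x)-u(y)|=w(x,y)$. The increments of $u$ around a cycle add up to zero, so by genericity no cycle consists of tight edges. Hence some spanning tree $T$ contains all the tight edges.

Fix $x\ne x_0$ and add a small constant $t$ to $u$ on $S_x$. This changes $\langle\xi,u\rangle$ by $t\,\Xi(x)$. It can violate only the constraint on $xx^+$, because the other edges leaving $S_x$ lie outside $T$ and are not tight. By maximality, $u(x)-u(x^+)$ must therefore equal $w(x,x^+)$ if $\Xi(x)>0$, and $-w(x,x^+)$ if $\Xi(x)<0$. Now (3) gives

$$\langle\xi,u\rangle=\sum_{x\ne x_0}\Xi(x)\bigl(u(x)-u(x^+)\bigr)=c_T(w).\qquad\square$$

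The middle equality of Theorem 1 is the theorem of Montrucchio and Pistone.

*Remark 1.* Three results that precede that theorem in their paper are now by-products.

i) The first equality is the duality theorem of Kantorovich and Rubinstein (1958), in its form for the norm. It covers every finite metric space, since $G$ may be the complete graph weighted by the distance.

ii) Taking $G=T$ gives the closed form $\|\xi\|_T=c_T(w)$ for trees; see Evans and Matsen (2012) and Mendivil (2017).

iii) Let $T$ minimize $c_T(w)$. By (3),

$$\|\xi\|_G\le\sum_{x\ne x_0}|\Xi(x)|\,d_G(x,x^+)\le c_T(w)=\|\xi\|_G.$$

Thus (3) is an optimal representation, its support has no cycle, and $d_G=w$ on each edge of the support. This is the support property of Montrucchio and Pistone (2019, Th. 3), on which their proof rests.

### 4.2 Couplings

Formula (1) is Theorem 1 read through the following standard identity, applied to $G$ and to each spanning tree. The identity holds in any finite metric space; see Weaver (2018, Prop. 3.16) or Skandalis and Valette (2026, Th. 1.1). We include the usual argument for completeness.

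**Proposition 1.** *For all probability functions $\mu,\nu$ on $X$, we have $d_G(\mu,\nu)=\|\mu-\nu\|_G$.*

*Proof.* Every coupling is a representation of $\xi=\mu-\nu$, so $\|\xi\|_G\le d_G(\mu,\nu)$.

For the converse, reversing pairs allows us to restrict to non-negative representations with zero diagonal. By compactness, there is an optimal one, $a$, whose sum of entries is least among the optimal ones. Suppose that $t=\min\{a(x,y),a(y,z)\}>0$. Subtract $t$ from these two entries and, if $x\ne z$, add it to $a(x,z)$. We get a representation with a smaller sum and, by the triangle inequality, no greater cost. This is impossible.

Hence at each point either the row or the column of $a$ vanishes. The row sums are then $\max(\xi,0)$ and the column sums are $\max(-\xi,0)$. Placing $\min(\mu,\nu)$ on the diagonal yields a coupling of cost $\|\xi\|_G$. $\square$

### 4.3 A worked example: the square

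The role of the perturbation is visible on the cycle with vertices $1,2,3,4$, unit weights and root $1$. Take $\xi=(2,-2,1,-1)$. Deleting the edge $12$, $23$, $34$ or $41$ leaves a tree of cost $5$, $3$, $3$ or $3$, respectively. The function $u=(0,-1,0,-1)$ has $\langle\xi,u\rangle=3$, so it is a maximizer by (4). All four edges are tight, and they do not tell us which tree to avoid.

Now lower $w(1,2)$ to $1-\varepsilon$, with $0<\varepsilon<1$. The weights become generic. The function

$$u=(0,\ -1+\varepsilon,\ \varepsilon/2,\ -1+\varepsilon/2)$$

satisfies the new constraints and has $\langle\xi,u\rangle=3-2\varepsilon$. Its only tight edges are $12$ and $34$. The two spanning trees that contain both of them cost $3-2\varepsilon$. By (4) they are optimal, and they remain so at $\varepsilon=0$.

## 5 Conclusion

The spanning tree formula rests on two observations. For generic weights the tight edges of a Lipschitz function form a forest, and a maximizing function cannot be improved by shifting it on a subtree. At the price of one perturbation of the weights, these replace the passage to flows, the choice of a minimal support and the cancellation of cycles. They also make separate proofs of duality and of the tree formula unnecessary.
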